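# Long-time convergence of a projected adaptive biasing force method: General reaction coordinates by repulsion between replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected adaptive biasing force (PABF) method is known to converge exponentially fast when the reaction coordinate consists of Cartesian coordinates. We show that, once a Gaussian repulsion between replicas is added, it converges for every smooth periodic reaction coordinate with regular connected level sets. No orthogonality or weak coupling condition is needed, and the noise, the mean force estimator and the limit are unchanged. The rate is arbitrarily close to the logarithmic Sobolev rate of the conditional measures, and the required repulsion does not depend on the free energy barriers. The proof uses a modified entropy. An example shows that the repulsion cannot be omitted in general.

*Keywords:* Adaptive biasing force; Helmholtz projection; Free energy; Nonlinear reaction coordinate.

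## 1. Introduction

### 1.1. *The model*

Let $V$ be a smooth potential on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and let $\beta>0$ be an inverse temperature. Averages with respect to the Gibbs measure $\mu\propto e^{-\beta V}dx$ can be computed along the overdamped Langevin dynamics
$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t, \tag{1.1}$$
where $W_t$ is a standard Brownian motion.

### 1.2. *Metastability, reaction coordinate and free energy*

When $\mu$ is multimodal, (1.1) rarely moves between modes. One then describes the slow motion by a *reaction coordinate* $\xi:\mathbb T^n\to\mathbb T^m$, with $1\le m<n$. Throughout, $\xi$ is smooth and its Gram matrix $G_{ij}=\nabla\xi_i\cdot\nabla\xi_j$ is invertible everywhere.

Integration over the level sets $\Sigma_z=\{\xi=z\}$ is denoted by
$$g^\xi(z)=\int_{\Sigma_z}g\,\delta_{\xi(x)-z}(dx).$$
It is characterized by $\int_{\mathbb T^n}g\,(\chi\circ\xi)=\int_{\mathbb T^m}g^\xi\chi$ for all test functions $\chi$. The *free energy* and the associated biased density are
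$$A=-\beta^{-1}\ln\,(e^{-\beta V})^\xi,\qquad \psi_\infty=e^{-\beta(V-A\circ\xi)}.$$
Since $\psi_\infty^\xi=1$, the bias $A$ removes the barriers along $\xi$. Its gradient is the conditional mean under $\mu$, given $\xi$, of the *local mean force*
$$f_i=w_i\cdot\nabla V-\beta^{-1}\operatorname{div}w_i,\qquad w_i=\sum_{j=1}^m(G^{-1})_{ij}\nabla\xi_j .$$

### 1.3. *The ABF and projected ABF methods*

The adaptive biasing force (ABF) method [5, 8] estimates this conditional mean during the simulation. Alrachid and Lelièvre [1] proposed to project the estimate onto gradients, which gives the PABF dynamics
$$
\begin{cases}
dX_t=-\nabla(V-A_t\circ\xi)(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t,\\
\Delta A_t=\operatorname{div}F_t,\qquad F_t(z)=\mathbb E[f(X_t)\mid\xi(X_t)=z].
\end{cases}\tag{1.2}
$$

Let $\rho$ be a logarithmic Sobolev constant for the measures $\mu(\cdot\mid\xi=z)$. All rates below refer to the square root of the relative entropy. The main theorem of [1] gives the rate $\beta^{-1}\min(\rho,4\pi^2)$, or any smaller rate if $\rho=4\pi^2$. It concerns $\xi(x)=(x_1,x_2)$ and a projection weighted by the law of $\xi(X_t)$. Lelièvre, Maurin and Monmarché [11, Theorem 2] treat the unweighted projection for $\xi(x)=(x_1,\dots,x_m)$, with any rate below $\beta^{-1}\min(\rho,2\pi^2)$. Both works assume that a regular solution exists.

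Much less is known for nonlinear $\xi$. Lelièvre, Rousset and Stoltz [13] prove convergence of ABF for scalar $\xi$ after multiplying the diffusion coefficient by $|\nabla\xi|^{-2}$. Their Remark 5 extends this to orthogonal components and leaves the non-orthogonal case open. With constant noise, their result requires weak coupling [13, Section 2.3]. One may also adapt the diffusion matrix to $\xi$, as in [14], or use extended variables [1, 13]. The first option makes the noise multiplicative, and the second replaces $A$ by a smoothed version.

### 1.4. *The projected ABF method with repulsion*

Let $\psi(t,\cdot)$ be the density of $X_t$. For $\kappa\ge0$ and $s>0$, we consider
$$
\begin{cases}
dX_t=-\nabla(V-A_t\circ\xi+U_t\circ\xi)(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t,\\
U_t=\beta^{-1}\kappa\,e^{2s\Delta}\psi^\xi(t,\cdot),
\end{cases}\tag{1.3}
$$
with $A_t$ defined as in (1.2). In terms of replicas, each one carries a Gaussian hill centered at its current value of $\xi$. The new force vanishes when $\psi^\xi=1$, so $\psi_\infty$ remains stationary. The choice $\kappa=0$ gives (1.2).

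Our main result is that, for $\kappa$ large and $s$ small, (1.3) converges for general $\xi$ at a rate arbitrarily close to $\beta^{-1}\rho$. This removes both the restriction on $\xi$ and the ceiling $4\pi^2$ from the theorem of [1]. When $G$ is close to the identity, we also prove convergence of (1.2) itself. Existence of solutions is proved rather than assumed.

Penalizing crowded values of $\xi$ is not a new idea. Gaussian hills come from metadynamics [9] and have been combined with ABF in simulations [7]. Selection among replicas is used in [12] to flatten the marginal faster. Potentials depending on the current marginal are analyzed in [3, 10], for Cartesian $\xi$ and with a partially flattened limit. Those dynamics are gradient flows. The contribution here is to show that such a potential controls the mean force feedback in (1.2), which can otherwise prevent convergence.

Section 2 states the results, Section 3 compares (1.2) and (1.3) on an example, and Section 4 contains the proofs.

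## 2. Longtime convergence of the projected ABF method with repulsion

### 2.1. Helmholtz projection

Let $\mathcal P=\nabla\Delta^{-1}\operatorname{div}$ be the orthogonal projection of $L^2(\mathbb T^m;\mathbb R^m)$ onto gradients. Its Fourier symbol is $k\otimes k/|k|^2$ for $k\neq0$, and $0$ for $k=0$. For every field $Y$, the field $Y-\mathcal PY$ is divergence free. By the Calderón–Zygmund and Schauder estimates, $\mathcal P$ is bounded on $L^p$ for $1<p<\infty$, and on the Hölder spaces $C^a$ for non-integer $a>0$.

### 2.2. The Fokker–Planck equation

The Fokker–Planck equation of (1.3) is
$$
\begin{cases}
\partial_t\psi=\operatorname{div}\big(\psi\nabla(V-A_t\circ\xi+U_t\circ\xi)+\beta^{-1}\nabla\psi\big),\\
\nabla A_t=\mathcal PF_t,\qquad F_t=(f\psi)^\xi/\psi^\xi,\qquad U_t=\beta^{-1}\kappa\,e^{2s\Delta}\psi^\xi .
\end{cases}\tag{2.1}
$$

**Proposition 2.1.** *Let $\kappa\ge0$, $s>0$, and let $\psi_0$ be a smooth positive probability density. Then (2.1) has a unique positive solution with initial value $\psi_0$ that belongs to $C^1([0,\infty);C^k(\mathbb T^n))$ for every $k$.*

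### 2.3. Precise statements of the longtime convergence results

#### 2.3.1. *Entropy and Fisher information*

For probability measures $\nu'\ll\nu$, set
$$H(\nu'|\nu)=\int\ln\frac{d\nu'}{d\nu}\,d\nu',\qquad I(\nu'|\nu)=\int\Big|\nabla\ln\frac{d\nu'}{d\nu}\Big|^2d\nu'.$$
On $\Sigma_z$, the gradient is the tangential one. The measure $\nu$ satisfies LSI($\rho$) if $2\rho H(\cdot|\nu)\le I(\cdot|\nu)$. The uniform measure on $\mathbb T^m$ satisfies LSI($4\pi^2$), see [2]. We use the Csiszár–Kullback inequality in the form
$$\Big|\int g\,d\nu'-\int g\,d\nu\Big|\le\|g\|_\infty\sqrt{2H(\nu'|\nu)}.\tag{2.2}$$
For a probability density $\varphi$ on $\mathbb T^m$, the inequality $\ln x\le x-1$ also gives
$$\|\sqrt\varphi-1\|_2^2\le H(\varphi|1)\le\|\varphi-1\|_2^2.\tag{2.3}$$

Let $\mu_{t,z}$ and $\mu_{\infty,z}$ be the conditional measures of $\psi(t,\cdot)$ and $\psi_\infty$ given $\xi=z$. As in [1, 13], the total, macroscopic and microscopic entropies are
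$$E=H(\psi|\psi_\infty),\qquad E_M=H(\psi^\xi|1),\qquad E_m=\int_{\mathbb T^m}H(\mu_{t,z}|\mu_{\infty,z})\,\psi^\xi\,dz .$$
They satisfy $E=E_M+E_m$.

#### 2.3.2. *Convergence of the dynamics (2.1)*

Let $h=\beta(f-\nabla A\circ\xi)$ be the centered local mean force. The assumptions are:

- **[H1]** The constant $\gamma\ge1$ satisfies $\gamma^{-1}\mathrm{Id}\le G\le\gamma\,\mathrm{Id}$, $|h|\le\gamma$ and $|\nabla h_i|\le\gamma$ on $\mathbb T^n$, for $1\le i\le m$.
- **[H2]** There is $\rho>0$ such that $\mu_{\infty,z}$ satisfies LSI($\rho$) for all $z$.

By compactness, [H1] always holds for some $\gamma$, and [H2] holds for some $\rho$ whenever the level sets are connected.

**Theorem 2.2.** *Assume [H1] and [H2]. There is a constant $c_m\ge1$, depending only on $m$, such that the following holds with $K=c_m(\gamma+\rho+\rho^{-1})^{c_m}$. Let $\varepsilon\in(0,1)$ and let $\psi$ be any solution given by Proposition 2.1.*

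1. *If $\kappa\ge(K/\varepsilon)^{2m+2}$ and $0<s\le\kappa^{-2}$, then for all $t\ge0$,*
$$E(t)\le(1+\varepsilon)\Big(E(0)+\frac\kappa2\|\psi_0^\xi-1\|_2^2\Big)e^{-2\lambda t},\qquad\lambda=(1-\varepsilon)\beta^{-1}\rho .$$

2. *If $\kappa=0$ and $|G-\mathrm{Id}|\le(\varepsilon/K)^2$ everywhere, in operator norm, then for all $t\ge0$,*
$$E(t)\le(K/\varepsilon)^2E(0)\,e^{-2\lambda t},\qquad\lambda=(1-\varepsilon)\beta^{-1}\min(\rho,4\pi^2).$$

3. *In both cases the density and the biasing force converge with rate $\lambda$, since*
$$\|\psi(t,\cdot)-\psi_\infty\|_{L^1}^2\le2E(t),\qquad\int_{\mathbb T^m}|\nabla A_t-\nabla A|^2\le\frac{3\gamma^2}{\beta^2}E(t).$$

**Remark 2.3 (Independence of the barriers).** Replacing $V$ by $V+B\circ\xi$ adds $B$ to the free energy but changes neither $h$ nor $\mu_{\infty,z}$. The threshold on $\kappa$ and the rate are therefore independent of the free energy barriers. They depend on $n$ only through $\gamma$ and $\rho$.

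**Remark 2.4 (Optimality of $\rho$).** Take $\xi(x)=(x_1,\dots,x_m)$, with $V$ and $\psi_0$ independent of these variables. Then (2.1) reduces, for every $\kappa$, to the linear Fokker–Planck equation in the other variables. If item 1 held with $\rho'$ in place of $\rho$, letting $\varepsilon\to0$ and differentiating at $t=0$ would give LSI($\rho'$). So $\rho$ cannot be improved in general.

**Remark 2.5 (Scope).** The theorem concerns the mean-field equation, that is, infinitely many replicas. The threshold on $\kappa$ is not optimized, and discretization is not studied.

## 3. An example

### 3.1. Presentation of the model

Let $1\le m<n$, let $\chi:\mathbb T\to\mathbb R$ be smooth, and take
$$\beta=1,\qquad V=0,\qquad\xi(x)=(x_1+\chi(x_n),x_2,\dots,x_m).\tag{3.1}$$
Then $A=0$ and $\psi_\infty=1$. The level sets are connected, and the gradients $\nabla\xi_i$ are pairwise orthogonal.

### 3.2. Comparison of the methods

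By Theorem 2.2, the dynamics with a suitable repulsion converges for every $\chi$. The original dynamics need not.

**Proposition 3.1.** *There is a smooth $\chi$ for which (2.1), with the data (3.1) and $\kappa=0$, has a smooth positive time-periodic solution along which $E(t)$ and $\|\nabla A_t-\nabla A\|_2$ are positive constants. The same statement holds for the weighted projection of [1].*

Thus item 1 is false for $\kappa=0$, and item 2 needs a condition on $G$. A remark in [1] announces an extension to orthogonal reaction coordinates. Proposition 3.1 shows that orthogonality is not sufficient when the noise is kept constant. It does not affect the theorem proved in [1].

## 4. Proofs

Multiplying all potentials by $\beta$ and dividing time by $\beta$, we reduce to $\beta=1$. Let $J$ be the $m\times n$ Jacobian matrix of $\xi$, so that $G=JJ^T$.

### 4.1. *Proof of Proposition 2.1*

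In this subsection, constants may depend on $n,V,\xi,\kappa,s$. Write (2.1) as
$$\partial_t\psi=\Delta\psi-\operatorname{div}(\psi B[\psi]),\qquad B[\psi]=-\nabla V+J^T(\mathcal PF-\nabla U)\circ\xi .$$
We have $|F|\le\|f\|_\infty$ and $\|\nabla U\|_\infty\le C\|\psi\|_1$. Both $\mathcal P$ and composition with $\xi$ are bounded in $L^{2n}$. Hence $\|B[\psi]\|_{2n}\le C_0$ for all positive continuous probability densities. Also, $\psi\mapsto\psi B[\psi]$ is Lipschitz from $C^0$ to $L^{2n}$ on each set $\{\delta\le\psi\le\delta^{-1}\}$.

For $t\le1$ and $a\in\{\frac14,\frac34,\frac54,\dots\}$, the operator $e^{t\Delta}\operatorname{div}$ has norm at most
$$Ct^{-3/4}\ \ (L^{2n}\to C^0),\qquad Ct^{-7/8}\ \ (L^{2n}\to C^{1/4}),\qquad Ct^{-3/4}\ \ (C^a\to C^{a+1/2}).$$
The first bound and the contraction principle give a unique maximal positive continuous solution of the Duhamel equation. It has mass one, and it continues as long as $\psi$ and $1/\psi$ stay bounded.

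Integration over level sets, composition with $\xi$, and $\mathcal P$ are bounded in $C^a$. By induction, the other two bounds show that $\psi$ is locally bounded in time with values in every $C^a$. It is then continuous in these spaces by interpolation, and $C^1$ in time by the equation.

Fix a time $t_1$ and let $g$ solve the linear equation $\partial_tg=\Delta g-\operatorname{div}(gB[\psi])$ with $g(t_1)=1$. For $t-t_1\le1$,
$$\|g(t)-1\|_\infty\le CC_0(t-t_1)^{1/4}\sup_{[t_1,t]}\|g\|_\infty .$$
So $\frac12\le g\le\frac32$ for $t-t_1\le t_0$, where $t_0>0$ is independent of $t_1$. For such $t$, the comparison principle gives $\frac12\min\psi(t_1)\le\psi(t)\le\frac32\max\psi(t_1)$. Iterating, $\psi$ and $1/\psi$ are bounded on bounded time intervals, and the solution is global. ∎

### 4.2. *Proof of Theorem 2.2*

From now on $c$ denotes constants depending only on $m$, and $C$ denotes constants of the form $c(\gamma+\rho+\rho^{-1})^c$. They may change from line to line, but never depend on $\kappa,s,\varepsilon,t$ or $\psi_0$. Set
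$$\varphi=\psi^\xi,\qquad\sigma=\sqrt\varphi,\qquad\theta=\varphi-1,\qquad\|Y\|_\varphi=\|\sigma Y\|_2,\qquad I_M=I(\varphi|1)=4\|\nabla\sigma\|_2^2 .$$
Let $\langle g\rangle$ and $\langle g\rangle_\infty$ be the means of $g$ under $\mu_{t,z}$ and $\mu_{\infty,z}$. The mean force error
$$r=F_t-\nabla A=\langle h\rangle$$
satisfies $|r|\le\gamma$ and $\nabla A_t-\nabla A=\mathcal Pr$. With $\ell=\ln(\psi/\psi_\infty)$, equation (2.1) becomes
$$\partial_t\psi=\operatorname{div}(\psi v),\qquad v=\nabla\ell+J^T(\nabla U_t-\mathcal Pr)\circ\xi .$$
Define
$$D=\int_{\mathbb T^n}|v|^2\psi,\qquad u=G^{-1}Jv,\qquad\Phi=\varphi\langle Jv\rangle .$$
Then $u_i=w_i\cdot v$ and $|u|^2\le\gamma|v|^2$. Testing the equation against functions of $\xi$, and using the Cauchy–Schwarz inequality, we get
$$\partial_t\varphi=\operatorname{div}\Phi,\qquad\Big|\int Y\cdot\Phi\Big|\le\|Y\|_\varphi\sqrt{\gamma D}\quad\text{for every field }Y.\tag{4.1}$$

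Let $S=e^{s\Delta}$ and $\mathcal F=E+\frac\kappa2\|S\theta\|_2^2$. Since $U_t=\kappa S^2\varphi$,
$$\frac{d\mathcal F}{dt}=-\int\nabla(\ell+U_t\circ\xi)\cdot v\,\psi=-D-\int\mathcal Pr\cdot\Phi.\tag{4.2}$$
The last term has no sign, and $\varphi$ does not solve a closed equation as it does in [1]. We will show that, for large $\kappa$, this term is a time derivative up to a small multiple of $D$.

The first two lemmas hold for all $\kappa\ge0$. The first follows [13], with an additional estimate on $\nabla r$.

**Lemma 4.1.** *We have*
$$\langle u\rangle=\nabla\ln\varphi+\nabla U_t+r-\mathcal Pr,\tag{4.3}$$
$$2\rho E_m\le D,\qquad\|r\|_\varphi\le\gamma\sqrt{2E_m},\qquad\|\nabla r\|_\varphi\le C\sqrt D.\tag{4.4}$$

*Proof.* Since $w_i\cdot\nabla\xi_j=\delta_{ij}$, integration by parts gives $\partial_i(g^\xi)=(\operatorname{div}(gw_i))^\xi$. Moreover $\operatorname{div}(\psi_\infty w_i)=-h_i\psi_\infty$. Hence, for smooth $g$,
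$$\partial_i(\varphi\langle g\rangle)=\varphi\,\big\langle w_i\cdot\nabla g+g\,(w_i\cdot\nabla\ell-h_i)\big\rangle.\tag{4.5}$$
Taking $g=1$ gives $\partial_i\ln\varphi=\langle w_i\cdot\nabla\ell\rangle-r_i$, which is (4.3).

Now take $g=h_k$ and set $g_{ik}=w_i\cdot\nabla h_k-h_ih_k$. As $u_i-w_i\cdot\nabla\ell$ is constant on level sets, we obtain
$$\partial_ir_k=\langle g_{ik}\rangle+r_ir_k+\langle(h_k-r_k)u_i\rangle.\tag{4.6}$$
Applied to $\psi_\infty$ in place of $\psi$, identity (4.5) gives $\langle h\rangle_\infty=0$ and then $\langle g_{ik}\rangle_\infty=0$. So (2.2) yields
$$\|r\|_\varphi\le\gamma\sqrt{2E_m},\qquad\|\langle g_{ik}\rangle\|_\varphi\le C\sqrt{E_m}.$$

The fields $v$ and $\nabla\ell$ have the same tangential part on $\Sigma_z$. Therefore $I(\mu_{t,z}|\mu_{\infty,z})\le\langle|v|^2\rangle$, and [H2] gives $2\rho E_m\le D$. The bound on $\nabla r$ now follows from (4.6). ∎

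The next lemma controls $\mathcal P$ in the weighted norm without pointwise bounds on $\varphi$.

**Lemma 4.2.** *Let $\zeta=(E_MI_M)^{1/4}$. Then $\|\sigma-1\|_2\le\sqrt{E_M}\le\zeta\le\sqrt{I_M}$, and every bounded field $Y$ satisfies*
$$\|(\sigma-1)\mathcal PY\|_2\le c\zeta\|Y\|_\infty,\qquad\|\mathcal PY\|_\varphi\le\|Y\|_2+c\zeta\|Y\|_\infty.\tag{4.7}$$
*Moreover,*
$$\|r\|_2\le\gamma\big(\sqrt{2E_m}+\sqrt{E_M}\big),\qquad\|\mathcal Pr\|_2+\|\mathcal Pr\|_\varphi\le C(\sqrt D+\zeta).\tag{4.8}$$

*Proof.* The first inequalities follow from (2.3) and $8\pi^2E_M\le I_M$. Define $q\in(2,\infty]$ by $\frac1q+\frac1{2m}=\frac12$. The Gagliardo–Nirenberg inequality on $\mathbb T^m$ gives
$$\|\sigma-1\|_q\le c\|\sigma-1\|_2^{1/2}\|\sigma-1\|_{H^1}^{1/2}\le c\zeta .$$
Hölder's inequality and $\|\mathcal PY\|_{2m}\le c\|Y\|_\infty$ prove the first bound in (4.7). The second follows by writing $\sigma=1+(\sigma-1)$. Finally, $\|r\|_2\le\|r\|_\varphi+\gamma\|\sigma-1\|_2$, so (4.8) follows from (4.4) and (4.7). ∎

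We now use the repulsion. Define
$$D_M=\|\nabla\ln\varphi+\nabla U_t\|_\varphi^2=I_M+2\kappa\|\nabla S\varphi\|_2^2+\kappa^2\|\nabla S^2\varphi\|_\varphi^2.\tag{4.9}$$

**Lemma 4.3.** *If $\kappa\ge1$ and $s\le\kappa^{-2}$, then*
$$E_M\le\kappa^{-1}D_M,\qquad\kappa\|S\theta\|_2^2\le c\,\kappa^{-1/(m+2)}D_M .$$

*Proof.* The Fisher information is convex and translation invariant, so it does not increase under the heat flow. By (2.3) and the Poincaré inequality,
$$E_M=H(S\varphi|1)+\int_0^sI(e^{t'\Delta}\varphi|1)\,dt'\le\frac{\|\nabla S\varphi\|_2^2}{4\pi^2}+sI_M\le\frac{D_M}\kappa .$$

For the second estimate, write $\bar\varphi=S^2\varphi=\mathbb E\,\varphi(\cdot+Z)$, with $Z$ centered Gaussian of covariance $4s\,\mathrm{Id}$. The convexity of $a\mapsto(\sqrt a-\sqrt b)^2$ gives
$$\|\sqrt{\bar\varphi}-\sigma\|_2^2\le\mathbb E\|\sigma(\cdot+Z)-\sigma\|_2^2\le\mathbb E\|Z\cdot\nabla\sigma\|_2^2=sI_M .$$
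Using the three terms of (4.9), we get
$$\tfrac23\|\nabla(\bar\varphi^{3/2})\|_1=\int\sqrt{\bar\varphi}\,|\nabla\bar\varphi|\le\|\nabla\bar\varphi\|_\varphi+\sqrt{sI_M}\,\|\nabla\bar\varphi\|_2\le\kappa^{-1}\sqrt{D_M}+\kappa^{-3/2}D_M .$$
Let $a^{3/2}=\int\bar\varphi^{3/2}$. Then $a\ge1$, so $|x-a|\le|x^{3/2}-a^{3/2}|$ for $x\ge0$. The $L^1$ Poincaré inequality yields
$$\|\bar\varphi-1\|_1\le2\|\bar\varphi-a\|_1\le c\big(\kappa^{-1}\sqrt{D_M}+\kappa^{-3/2}D_M\big).$$
We also have $\|\bar\varphi-1\|_1\le2$. Since $\min(2,x+y)^2\le2x^2+4y$ for $x,y\ge0$, it follows that
$$\|\bar\varphi-1\|_1^2\le c\,\kappa^{-3/2}D_M .$$

As in the proof of Nash's inequality, split the frequencies at $N=\kappa^{1/(2m+4)}$. Because $sN^2\le1$, the Fourier coefficients of $S\theta$ with $|k|\le N$ are bounded by $e^{4\pi^2}\|\bar\varphi-1\|_1$. Therefore
$$\kappa\|S\theta\|_2^2\le c\kappa N^m\|\bar\varphi-1\|_1^2+\frac{\kappa\|\nabla S\varphi\|_2^2}{4\pi^2N^2}\le c\big(N^m\kappa^{-1/2}+N^{-2}\big)D_M .$$
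Both terms in the last bracket equal $\kappa^{-1/(m+2)}$. ∎

For the next two lemmas, assume $s\le\kappa^{-2}$ and set
$$\alpha=\kappa^{-1/(2m+2)}.$$
We first bound $D_M$ by $D$; a comparable step for a gradient flow appears in [3, Lemma 2.8].

**Lemma 4.4.** *There is a constant $C_1\ge2$, of the same form as $C$, such that if $C_1\alpha\le1$, then*
$$I_M\le CD,\qquad\sqrt{E_M}\le C\alpha^{m+1}\sqrt D,\qquad\zeta\le C\alpha\sqrt D,\qquad2\rho\mathcal F\le(1+C\alpha)D.$$

*Proof.* Lemma 4.3 gives $\zeta\le\kappa^{-1/4}\sqrt{D_M}\le\alpha\sqrt{D_M}$. By (4.3), (4.4) and (4.8),
$$\sqrt{D_M}\le\|\langle u\rangle\|_\varphi+\|r\|_\varphi+\|\mathcal Pr\|_\varphi\le C\sqrt D+C\alpha\sqrt{D_M}.$$
For $C_1$ large enough the last term is absorbed, so $D_M\le CD$. The first three estimates follow. For the fourth, Lemmas 4.1 and 4.3 give
$$\mathcal F=E_m+E_M+\frac\kappa2\|S\theta\|_2^2\le\frac D{2\rho}+c\alpha D_M .\qquad∎$$

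We now add a cross term to the entropy, in the spirit of hypocoercivity methods [6]. Let
$$T=e^{\alpha^2\Delta},\qquad\eta=\nabla(-\Delta)^{-1}T\theta,\qquad\Gamma=\int_{\mathbb T^m}\eta\cdot r\,\varphi=\int_{\mathbb T^n}(\eta\circ\xi)\cdot h\,\psi .$$
The product $\varphi r$ is linear in $\psi$, so differentiating $\Gamma$ produces no division by $\varphi$.

**Lemma 4.5.** *If $C_1\alpha\le1$, then*
$$|\Gamma|\le C\alpha\mathcal F,\qquad\frac d{dt}(\mathcal F-\Gamma)\le-(1-C\alpha)D.$$

*Proof.* The maps $T\theta\mapsto\eta$ and $T\theta\mapsto\nabla\eta$, like $\mathcal P$, are Fourier multipliers with symbols bounded by one. We also have
$$\sum_{k\in\mathbb Z^m}e^{-2\pi^2\alpha^2|k|^2}\le c\alpha^{-m}.\tag{4.10}$$
Since $s\le\alpha^2/2$, the $k$-th Fourier coefficient of $T\theta$ is at most $e^{-2\pi^2\alpha^2|k|^2}\|S\theta\|_2$ in modulus. Hence
$$\|\eta\|_\infty\le c\alpha^{-m}\|S\theta\|_2\le c\alpha^{-m}\kappa^{-1/2}\sqrt{\mathcal F}=c\alpha\sqrt{\mathcal F}.$$
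As $\|\varphi r\|_1\le\|r\|_\varphi\le\gamma\sqrt{2\mathcal F}$, the bound on $\Gamma$ follows.

By (4.1), $\partial_t\eta=-\mathcal PT\Phi$. The operator $\mathcal PT$ is self-adjoint, so
$$\frac{d\Gamma}{dt}=-\int\mathcal PT(\varphi r)\cdot\Phi-\int\nabla\big((\eta\circ\xi)\cdot h\big)\cdot v\,\psi .$$
Subtracting this from (4.2) gives
$$\frac d{dt}(\mathcal F-\Gamma)=-D-\int\mathcal P(r-Tr)\cdot\Phi+\int\mathcal PT(\theta r)\cdot\Phi+\int\nabla\big((\eta\circ\xi)\cdot h\big)\cdot v\,\psi.\tag{4.11}$$
We bound each of the three integrals by $C\alpha D$.

For the first, Lemmas 4.1 and 4.4 give
$$\|\nabla(\sigma r)\|_2\le\|\nabla r\|_\varphi+\gamma\sqrt{I_M}\le C\sqrt D.$$
The symbol of $1-T$ is bounded by $\min(1,2\pi\alpha|k|)$. Writing $r=\sigma r+(1-\sigma)r$, we obtain
$$\|r-Tr\|_2\le\alpha\|\nabla(\sigma r)\|_2+\gamma\sqrt{E_M}\le C\alpha\sqrt D .$$
Since $\|r-Tr\|_\infty\le2\gamma$, (4.7) and Lemma 4.4 give $\|\mathcal P(r-Tr)\|_\varphi\le C\alpha\sqrt D$. Now apply (4.1).

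For the other two, use (4.10), (2.2) and Lemma 4.4:
$$\|\mathcal PT(\theta r)\|_\infty+\|\eta\|_\infty+\|\nabla\eta\|_\infty\le C\alpha^{-m}\|\theta\|_1\le C\alpha^{-m}\sqrt{E_M}\le C\alpha\sqrt D .$$
The second integral is then bounded by (4.1), and the third by [H1] and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 2.2.**

*Item 1.* The hypothesis reads $\alpha\le\varepsilon/K$. Put $\mathcal L=\mathcal F-\Gamma$ and $a=\varepsilon/3$. If $c_m$ is large enough, Lemmas 4.4 and 4.5 give
$$\mathcal L'\le-(1-a)D,\qquad|\mathcal L-\mathcal F|\le a\mathcal F,\qquad2\rho\mathcal F\le(1+a)D .$$
Therefore
$$\mathcal L'\le-2\rho\frac{1-a}{(1+a)^2}\mathcal L\le-2(1-\varepsilon)\rho\,\mathcal L .$$
Gronwall's lemma yields
$$E(t)\le\mathcal F(t)\le\frac{1+a}{1-a}\mathcal F(0)e^{-2(1-\varepsilon)\rho t},$$
and $\frac{1+a}{1-a}\le1+\varepsilon$.

*Item 2.* Let $\kappa=0$ and $\Lambda=(K/\varepsilon)^2$. Since $Jv=Gu$, identity (4.3) gives
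$$\Phi=\nabla\varphi+\varphi(r-\mathcal Pr)+\tilde\Phi,\qquad\tilde\Phi=\varphi\langle(G-\mathrm{Id})u\rangle,\tag{4.12}$$
where $|\int Y\cdot\tilde\Phi|\le\Lambda^{-1}\|Y\|_\varphi\sqrt{\gamma D}$. As in [11, Proposition 1], the middle term does not contribute to $E_M'$, because $r-\mathcal Pr$ is divergence free. Thus
$$E_M'=-\int\nabla\ln\varphi\cdot\Phi\le-I_M+C\Lambda^{-1}\sqrt{DI_M}.\tag{4.13}$$

Next, $\mathcal Pr$ and $r-\mathcal Pr$ are orthogonal in $L^2$, and $\varphi-1=(\sigma+1)(\sigma-1)$. By Lemma 4.2,
$$\Big|\int\mathcal Pr\cdot(r-\mathcal Pr)\,\varphi\Big|\le\|(\sigma+1)\mathcal Pr\|_2\,\|(\sigma-1)(r-\mathcal Pr)\|_2\le C(\sqrt D+\sqrt{I_M})\sqrt{I_M}.$$
The same bound holds for $|\int\mathcal Pr\cdot\nabla\varphi|\le\|\mathcal Pr\|_\varphi\sqrt{I_M}$. Inserting (4.12) into (4.2), we find
$$E'\le-D+C\big(\sqrt{DI_M}+I_M+\Lambda^{-1}D\big).\tag{4.14}$$

Let $\mathcal L_0=E+(\Lambda-1)E_M=E_m+\Lambda E_M$. By (4.13) and (4.14),
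$$\mathcal L_0'\le-(D+\Lambda I_M)+C\big(\sqrt{DI_M}+I_M+\Lambda^{-1}D\big)\le-(1-C\Lambda^{-1/2})(D+\Lambda I_M).$$
For $c_m$ large enough, $C\Lambda^{-1/2}\le\varepsilon$. Moreover $D+\Lambda I_M\ge2\min(\rho,4\pi^2)\mathcal L_0$ and $E\le\mathcal L_0\le\Lambda E$. Gronwall's lemma gives the result.

*Item 3.* The first estimate is (2.2). For the second, (4.8) gives $\|\mathcal Pr\|_2\le\|r\|_2\le\gamma\sqrt{3E}$. ∎

**Remark 4.6.** Item 2 also holds for smooth positive solutions of the weighted dynamics of [1], in which $\mathcal P$ is replaced by the orthogonal projection $\mathcal P_\varphi$ onto gradients in $L^2(\varphi\,dz)$. In that case the middle term of (4.12) vanishes against every gradient, and $\|\mathcal P_\varphi r\|_\varphi\le\|r\|_\varphi$. So (4.13) and (4.14) remain valid.

### 4.3. *Proof of Proposition 3.1*

It suffices to treat $n=2$ and $m=1$, since a solution extends to (3.1) as a function independent of the other variables. Write $\xi=x+\chi(y)$ and $p=\chi'$. Then
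$$G=1+p^2,\qquad f=-(p/G)',$$
and any smooth $p$ with zero mean is admissible. We construct a travelling wave by a bifurcation argument modeled on [4].

**Step 1: the linearized problem.** We look for $\psi=\Psi(\xi+\nu t,y)$ and $A_t'(z)=b(z+\nu t)$, with speed $\nu>0$. The equations are
$$\nu\partial_z\Psi-\partial_z^2\Psi-(\partial_y+p\partial_z)^2\Psi+G\,\partial_z(b\Psi)+\partial_y(pb\Psi)=0,\qquad\int\Psi=1,\tag{4.15}$$
$$\Theta(b):=b-\mathcal PF=0,\qquad F(z)=\frac{\int f\Psi\,dy}{\int\Psi\,dy}.\tag{4.16}$$
For $b=0$, the operator in (4.15) is $\nu\partial_x-\Delta$ in the original coordinates. It is an isomorphism between the zero-mean subspaces of $H^3(\mathbb T^2)$ and $H^1(\mathbb T^2)$. By the implicit function theorem, (4.15) therefore determines $\Psi\in H^3$ near $1$ as a smooth function of small $b\in H^2(\mathbb T)$. The dependence is also smooth when $p$ varies in a finite-dimensional space of smooth functions. Hence $\Theta$ is a smooth map near $0$ in the zero-mean subspace of $H^2(\mathbb T)$, and $\Theta(0)=0$.

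For $k\in\mathbb R$, let $L_k=k^2-(\partial_y+ikp)^2$. This operator is self-adjoint on $L^2(\mathbb T)$ and $L_k\ge k^2$. For $k\in2\pi\mathbb Z\setminus\{0\}$, the derivative of $\Psi$ in the direction $b=e^{ikz}$ is
$$-e^{ikz}(ik\nu+L_k)^{-1}(p'+ikG).$$
Since $\int f=0$, the differential of $\Theta$ at $0$ multiplies $e^{ikz}$ by $\mathsf M_p(k,k\nu)$, where
$$\mathsf M_p(k,\omega)=1+\int_{\mathbb T}f\,(i\omega+L_k)^{-1}(p'+ikG)\,dy .$$
The resolvent has norm at most $(\omega^2+k^4)^{-1/2}$. So, for all $k\in\mathbb R$ and $\omega>0$,
$$|\mathsf M_p(k,\omega)-1|\le C_p(\omega^{-1}+\omega^{-1/2}),\tag{4.17}$$
where $C_p$ is controlled by $\|p\|_{C^1}$. At $k=0$, integration by parts gives
$$\mathsf M_p(0,\omega)=1-\int\frac p{1+p^2}\,R_\omega p,\qquad R_\omega=-\partial_y^2(i\omega-\partial_y^2)^{-1}.\tag{4.18}$$
As $R_\omega$ is a contraction on $L^2$, this formula makes sense for bounded $p$.

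**Step 2: a zero for a step profile.** Let $q_1(y)=\operatorname{sign}\sin(2\pi y)$ and $q_2(y)=q_1(2y)$. For real $P,Q$, take
$$p=\tfrac12(P-Q)q_1+\tfrac12(P+Q)q_2.\tag{4.19}$$
Its values are $\pm P$ and $\pm Q$. Thus $p/(1+p^2)$ has the same form, with $P/(1+P^2)$ and $Q/(1+Q^2)$ in place of $P$ and $Q$. The Fourier supports of $q_1$ and $q_2$ are disjoint, so
$$\mathsf M_p(0,\omega)=1-a_1\tau(\omega)-a_2\tau(\omega/4),\qquad\tau(\omega)=\sum_{l\in2\mathbb Z+1}\frac{16}{4\pi^2l^2+i\omega},$$
where the real numbers $a_1,a_2$ are determined by
$$a_1+a_2=1-a_0,\qquad a_2-a_1=PQ\,a_0,\qquad a_0=\frac12\Big(\frac1{1+P^2}+\frac1{1+Q^2}\Big).$$

We claim that every point of
$$\Omega=\{a_1<0,\ \tfrac12<a_1+a_2<1\}$$
is attained at some $(P,Q)$ where $(P,Q)\mapsto(a_1,a_2)$ is a local diffeomorphism. Such a point prescribes $\Pi=PQ>1$ and $a_0\in(\frac1{1+\Pi},\frac12)$, because $a_0(1+\Pi)=1-2a_1>1$. Along the curve $PQ=\Pi$, $P>Q>0$, we have
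$$a_0=\frac12-\frac{\Pi^2-1}{2(1+\Pi^2+P^2+Q^2)}.$$
This has positive derivative in $P$ and covers that interval, which proves the claim.

Now $\tau(\omega)=1-i\tau_1\omega-\tau_2\omega^2+O(\omega^3)$ with $\tau_1,\tau_2>0$. Consider the equation $a_1\tau(\omega)+a_2\tau(\omega/4)=1$ in the real unknowns $a_1,a_2$. After its imaginary part is divided by $-\tau_1\omega$, it tends as $\omega\to0$ to the invertible system
$$a_1+a_2=1,\qquad a_1+a_2/4=0.$$
So its solution tends to $(-\frac13,\frac43)$. The real part gives
$$a_1+a_2=1+\tau_2\omega^2\Big(a_1+\frac{a_2}{16}\Big)+O(\omega^3)=1-\frac{\tau_2}4\omega^2+o(\omega^2).$$
The solution therefore lies in $\Omega$ for small $\omega>0$.

Fix such a solution and corresponding parameters $(P_0,Q_0)$. Since $\mathsf M_p(0,\omega)\to1$ as $\omega\to\infty$, there is a largest positive zero $\omega_0$, and
$$\inf_{j\ge2}|\mathsf M_p(0,j\omega_0)|>0.\tag{4.20}$$
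The numbers $\tau(\omega_0)$ and $\tau(\omega_0/4)$ are not real, and a real combination of them equals $1$. They are thus linearly independent over $\mathbb R$. Consequently $(P_0,Q_0)$ is a nondegenerate zero of the map $(P,Q)\mapsto\mathsf M_p(0,\omega_0)\in\mathbb C\simeq\mathbb R^2$.

**Step 3: smoothing and rescaling.** By (4.18), $\mathsf M_p(0,\omega)$ is continuous in $(P,Q)$ uniformly in $\omega$. So (4.20) holds uniformly on a closed ball $\mathcal O$ centered at $(P_0,Q_0)$.

Mollify $q_1$ and $q_2$ in (4.19). The mollified functions have zero mean, are bounded by one, and converge in $L^2$. Hence (4.18) converges in $C^1(\mathcal O)$, uniformly in $\omega$. We fix a mollification for which (4.20) still holds uniformly on $\mathcal O$ and a nondegenerate zero persists in its interior.

For an integer $N\ge1$, take the profile $p(Ny)$ and the speed $\nu=N^2\omega_0/(2\pi)$. Rescaling $y$ gives
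$$\mathsf M_{p(N\cdot)}(k,\omega)=\mathsf M_p(k/N,\omega/N^2).$$
The multiplier of $e^{2\pi ijz}$ is then
$$\mathsf M_j=\mathsf M_p(2\pi j/N,j\omega_0),\qquad j\ge1,$$
and negative modes have the conjugate multipliers. By (4.17), $\mathsf M_j\to1$ as $j\to\infty$, uniformly in $N$ and on $\mathcal O$. For each fixed $j$, $\mathsf M_j\to\mathsf M_p(0,j\omega_0)$ in $C^1(\mathcal O)$ as $N\to\infty$. For $N$ large, $\mathsf M_1$ therefore has a nondegenerate zero $(P_*,Q_*)$ at which $\inf_{j\ge2}|\mathsf M_j|>0$.

**Step 4: the nonlinear solution.** Write $b=\delta(\cos2\pi z+\tilde b)$, where $\tilde b\in H^2(\mathbb T)$ has no Fourier modes $0,\pm1$. Since $\Theta(0)=0$ for all $(P,Q)$, the map
$$(\delta,\tilde b,P,Q)\mapsto\delta^{-1}\Theta(b)$$
extends smoothly to $\delta=0$, and it vanishes at $(0,0,P_*,Q_*)$. Its derivative in $(\tilde b,P,Q)$ there is an isomorphism. Indeed, $(P,Q)$ acts invertibly on the modes $\pm1$, and $\tilde b$ acts on the higher modes by multipliers bounded above and away from zero.

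The implicit function theorem gives a solution of (4.15)–(4.16) with $b\ne0$ for each small $\delta\neq0$, at parameters $(P,Q)$ depending on $\delta$. The function $\Psi$ is positive, being close to $1$ in $H^3$. It is smooth, because $\Psi\in H^k$ implies $b\in H^k$ by (4.16), and then $\Psi\in H^{k+1}$ by (4.15). It is not constant, since otherwise $F=0$ and $b=0$. Along the resulting wave,
$$E(t)=\int\Psi\ln\Psi>0,\qquad\|A_t'-A'\|_2=\|b\|_2>0 .$$

Finally, in dimension one the weighted projection is
$$\mathcal P_\varphi F=F-\frac{\int F}{\varphi\int\varphi^{-1}},\qquad\varphi=\int\Psi\,dy .$$
It is smooth in $(F,\varphi)$ near $(0,1)$, preserves $H^k$ regularity, and has the same differential as $\mathcal PF$ at that point. The same proof therefore applies. ∎
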